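\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf Nonlinear Control Strategies for Multi-Species Wasserstein Gradient Flows Beyond the Hautus Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

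\begin{abstract}
We study local exponential stabilization of coupled McKean--Vlasov equations on the torus by controls acting on one species.
The linear theory bounds the decay rate from above and the number of inputs from below.
We improve both bounds by allowing the size of the transient to be a power $\theta<1$ of the initial perturbation.
For any number of species and any stationary state, one input of generic shape achieves every rate below the linear limit with $\theta=1/2$, which is optimal whenever the linear theory needs more inputs.
For two unconfined species at the uniform state, under a connectedness and a nonresonance condition, we find the exact nonlinear limit on the rate and, on the circle, the optimal $\theta$.
At the uniform states of a two-community Kuramoto model and a cell-sorting model, the limit rises from $16\pi^2$ to $+\infty$.
\end{abstract}

\section{Introduction}
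\label{sec:introduction}

Systems of McKean--Vlasov equations model interacting populations such as communities of oscillators or mixtures of cells.
Often only one population can be actuated, and the others feel the control only through the interaction.
It is then natural to ask how fast a stationary state can be stabilized, and with how many inputs.

Kalise, Moschen, and Pavliotis~\cite{KMP} answered both questions by linearization, building on their work for one density~\cite{KMP25,KMP26}.
By their main theorem, the linearized system can be stabilized through species $r$ at a rate greater than $\delta$ exactly when $\delta$ is below a threshold $\delta_r^\star$ and the number of inputs is at least $m_{r,\delta}$, the largest multiplicity of an eigenvalue $\lambda\le\delta$ of the Wasserstein Hessian.
The admissible shape functions then form an open dense set.
Both restrictions come from the Hautus test, and it is not decided in~\cite{KMP} whether they bind the nonlinear system.

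In other equations, nonlinear terms are known to recover directions lost by linearization.
The power series method of~\cite{CC,CeC} led Coron, Rivas, and Xiang~\cite{CRX} to time-periodic feedbacks for a Korteweg--de Vries equation, with a transient of square-root size.
Beauchard and Marbach~\cite{BM} constructed nonlinearities for which a scalar-input heat equation is controllable at quadratic order, and power-type couplings are used to control parabolic systems through one component in~\cite{CGR,LT}.
The generation of new Fourier modes from a few controlled ones goes back to Agrachev and Sarychev~\cite{AS}; see~\cite{DN,DPU} for bilinear controls.
The latter method uses controls of large amplitude. These are unavailable here for the unactuated species, which is driven only by the field of a probability density close to equilibrium.

In this paper, we call $\theta$ the \emph{exponent} of a stabilization if perturbations of size $\eps$ lead to states and controls of size $O(\eps^\theta e^{-\gamma t})$ with $\gamma>\delta$.
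We show that the Hautus test describes exactly the range $\theta>1/2$, and we prove three results beyond that range.
First, under the hypothesis $\delta<\delta_r^\star$ of~\cite{KMP}, and for every stationary state, $m_{r,\delta}$ can be replaced by $1$, with $\theta=1/2$ and an open dense set of shapes (Theorem~\ref{thm:one}).
Second, for two unconfined species at the uniform state, under a connectedness and a nonresonance condition, the exact limit on the rate is obtained from $\delta_1^\star$ by replacing the Fourier support of the cross-interaction with the group it generates (Theorem~\ref{thm:rate}).
On the circle, the optimal exponent is the reciprocal of a word length in this group.
Third, on the circle and when this support is finite, one input achieves all these rates (Theorem~\ref{thm:both}).
Connectedness is automatic on the circle, and nonresonance excludes at most countably many diffusion strengths.

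Section~\ref{sec:dynamics} reduces stabilization to a finite-dimensional equation.
Section~\ref{sec:control} proves the three theorems, Section~\ref{sec:examples} applies them to the examples of~\cite{KMP}, and Section~\ref{sec:conclusion} lists open questions.

\paragraph*{Notation}
Let $\T^d\coloneqq(\R/\Z)^d$ and $\zeta_k(x)\coloneqq e^{2\pi\mathrm{i}k\cdot x}$.
The space $H^s_\circ$ consists of the vectors in $H^s(\T^d)^N$ with zero mean. Its norm is $\|\cdot\|_s$, and $\|\cdot\|\coloneqq\|\cdot\|_0$.
We set $\langle e,\nu\rangle\coloneqq\sum_i\int e_i\nu_i\,dx$ and $\langle\kappa\rangle\coloneqq1+|\kappa|$.
A map into a space of finite dimension $D$ has a \emph{regular zero} if its restriction to some $D$-dimensional affine subspace has a zero with invertible derivative.
Such zeros persist under $C^1$-small perturbations of the restriction.

\section{Controlled Multi-Species Dynamics}
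\label{sec:dynamics}

As in~\cite{KMP}, let $N\ge2$, $\sigma_i>0$, and $V_i,W_{ij}\in C^2(\T^d)$ with $W_{ji}(x)=W_{ij}(-x)$.
Write $(W\ast\mu)_i\coloneqq\sum_jW_{ij}\ast\mu_j$, fix a species $r$, and let $J$ be the injection into the $r$-th component.
The controlled system is
\begin{equation}
\label{eq:pde}
\partial_t\mu_i=\sigma_i\Delta\mu_i+\nabla\cdot\big(\mu_i\nabla(V+W\ast\mu+J\phi)_i\big),\qquad \phi(t,x)=\sum_{j=1}^mu_j(t)\alpha_j(x).
\end{equation}
Fix a stationary state $\bar\mu$ of the uncontrolled system.
We use the following facts from~\cite[Secs.~II--III]{KMP}.
Each $\bar\mu_i$ is positive and $C^2$.
Let $X_i$ be $H^1(\T^d)/\R$ with squared norm $\int|\nabla f|^2\bar\mu_i\,dx$, let $X\coloneqq\prod_iX_i$, and let $(\cI f)_i\coloneqq-\nabla\cdot(\bar\mu_i\nabla f_i)$ be the Riesz map onto $X'=H^{-1}_\circ$.
The linearized generator is
\[
L\nu=-\cI\big((\sigma_i\nu_i/\bar\mu_i)_i+W\ast\nu\big)=-\cI A\cI^{-1}\nu,
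\]
where the Hessian $A$ is self-adjoint and lower bounded on $X$, with compact resolvent and form domain $(H^2/\R)^N$.

Thus $-L$ is self-adjoint on $X'$, with form domain $H^0_\circ$ and, by the formula above, domain $H^1_\circ$.
For large $c$, it follows that $\|\nu\|_s$ is equivalent to $\|(c-L)^{(s+1)/2}\nu\|_{X'}$ for $s=-1,0,1$, and by duality for $s=-2$.
Hence
\begin{equation}
\label{eq:calculus}
\|g(-L)\nu\|_s\le C\sup_{\kappa\in\sigma(A)}\langle\kappa\rangle^{(s-s')/2}|g(\kappa)|\,\|\nu\|_{s'},\qquad s,s'\in\{-2,-1,0,1\}.
\end{equation}
Let $E_\lambda\coloneqq\ker(A-\lambda)$.
Every $e\in E_\lambda$ satisfies $\langle e,L\nu\rangle=-\lambda\langle e,\nu\rangle$ and, up to constants,
$-\sigma_i\Delta e_i=\sigma_i\nabla\log\bar\mu_i\cdot\nabla e_i+\lambda e_i-(W\ast\cI e)_i$.
Elliptic regularity gives $e_i\in W^{3,p}$ for all $p<\infty$, so $e_i\in C^2\cap H^3$.

The perturbation $\nu\coloneqq\mu-\bar\mu$ solves
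\begin{equation}
\label{eq:nu}
\partial_t\nu=L\nu+B\phi+\cN(\nu,\phi),\qquad B\phi\coloneqq-\cI J\phi,\quad \cN(\nu,\phi)_i\coloneqq\nabla\cdot\big(\nu_i\nabla(W\ast\nu+J\phi)_i\big).
\end{equation}
Here $\cN$ is a bounded quadratic map from $H^0_\circ\times C^1$ to $H^{-1}_\circ$, and $\|e^{tL}\nu\|\le Ct^{-1/2}\|\nu\|_{-1}$ for bounded $t$.
Therefore mild solutions in $C([0,T];H^0_\circ)$ are unique. For small data in $H^0_\circ\times L^\infty(0,T;C^1)$ they exist and depend smoothly on the data.

Fix $\delta>0$ such that $\Lambda_\delta\coloneqq\sigma(A)\cap(-\infty,\delta]$ is not empty; otherwise no control is needed.
For $0<\theta\le1$, we call $\alpha\in C^1(\T^d)^m$ \emph{$(\delta,\theta)$-stabilizing} if there are $\gamma>\delta$ and $C$ such that every vector of probability densities $\bar\mu+\nu_0$ with $\|\nu_0\|$ small admits a control $u$ with
\begin{equation}
\label{eq:def}
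\|\nu(t)\|+|u(t)|\le Ce^{-\gamma t}\|\nu_0\|^\theta,\qquad t\ge0.
\end{equation}
Our negative results thus cover open-loop controls.
A \emph{sampled feedback} is a map $U$ from states to controls on $[0,T)$, applied as $u(jT+t)=U(\nu(jT))(t)$ for $j\ge0$.

The \emph{Hautus condition} for $\alpha$ states that no nonzero $e\in E_\lambda$ with $\lambda\in\Lambda_\delta$ satisfies $\langle e,B\alpha_j\rangle=0$ for all $j$.
With $\min\emptyset\coloneqq+\infty$, set
\[
\delta_r^\star\coloneqq\min\{\lambda: e_r=0\text{ for some }e\in E_\lambda\setminus\{0\}\},\qquad m_{r,\delta}\coloneqq\max_{\lambda\in\Lambda_\delta}\dim E_\lambda.
\]
By~\cite[Thm.~3.2]{KMP} and the discussion around it, this condition holds on an open dense subset of $X_r^m$ if $\delta<\delta_r^\star$ and $m\ge m_{r,\delta}$, and nowhere otherwise.

We now apply the classical Lyapunov--Perron reduction.
Let $\Pi$ be the spectral projection of $-L$ associated with $\Lambda_\delta$, let $Y$ be its range, and set $\Pi^\perp\coloneqq I-\Pi$.
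Fix $\gamma>\delta$ with $\sigma(A)\cap(\delta,\gamma]=\emptyset$; the rate in~\eqref{eq:def} can always be lowered to such a value.
Let $\cX\subset C([0,\infty);H^0_\circ)$ and $\mathcal C\subset L^\infty(0,\infty;C^1)$ be the Banach spaces defined by the supremum norms with weight $e^{\gamma t}$, and set
\[
\cK f(t)\coloneqq\int_0^te^{(t-s)L}\Pi^\perp f(s)\,ds-\int_t^\infty e^{(t-s)L}\Pi f(s)\,ds.
\]

\begin{proposition}
\label{prop:LP}
For small $(y,\phi)\in H^0_\circ\times\mathcal C$, equation~\eqref{eq:nu} has a unique small solution $\nu=\cV(y,\phi)\in\cX$ with $\Pi^\perp\nu(0)=\Pi^\perp y$.
The map $\cV$ is smooth, and the first two Taylor terms of $\cV(0,\phi)$ are
\[
\cV_1\phi\coloneqq\cK B\phi,\qquad \cV_2(\phi)\coloneqq\cK\cN(\cV_1\phi,\phi).
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:calculus}, $\|e^{tL}\Pi^\perp f\|\le Ct^{-1/2}e^{-\gamma_1t}\|f\|_{-1}$ for some $\gamma_1>\gamma$, and $\|e^{-tL}\Pi f\|\le Ce^{\delta t}\|f\|_{-1}$, for $t>0$.
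Hence $\|\cK f\|_\cX\le C\sup_te^{\gamma t}\|f(t)\|_{-1}$.
Integrating the $\Pi$ component backward from infinity shows that $\nu\in\cX$ is a solution as required if and only if
$\nu=e^{tL}\Pi^\perp y+\cK(B\phi+\cN(\nu,\phi))$.
The implicit function theorem applies to this equation.
\end{proof}

Set $G(y,\phi)\coloneqq-\Pi\cV(y,\phi)(0)$, so that $DG(0,0)(y,\phi)=\int_0^\infty e^{-tL}\Pi B\phi\,dt$.
The solution starting from $\nu_0$ equals $\cV(\nu_0,\phi)$ exactly when
\begin{equation}
\label{eq:steer}
\Pi\nu_0+G(\nu_0,\phi)=0,
\end{equation}
and then $\|\nu\|_\cX\le C(\|\nu_0\|+\|\phi\|_{\mathcal C})$.
The small $y$ with $\Pi y+G(y,0)=0$ form the fast stable manifold $\cM$, on which $\|\Pi y\|\le C\|y\|^2$.
If $\phi$ vanishes after time $T$, uniqueness gives $\cV(y,\phi)(t)\in\cM$ for $t\ge T$.

\section{Nonlinear Control Strategies}
\label{sec:control}

\subsection{Emulating a potential with one input}

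We first show that the quadratic response to one input can imitate the linear response to any potential in $\mathcal D\coloneqq C_c^\infty((0,\infty)\times\T^d)$.
Oscillating inputs are also used in~\cite{BM}.
The mechanism here is the effective potential felt by a diffusion in a rapidly oscillating landscape, familiar from homogenization~\cite{DKPP}.

Let $\cU_0$ be the space of $u\in C_c^\infty(0,\infty)$ with $\int e^{\lambda t}u\,dt=0$ for all $\lambda\in\Lambda_\delta$.
For such $u$, we have $\cV_1(u\alpha)(t)=\int_0^te^{(t-s)L}u(s)B\alpha\,ds$.
A \emph{pulse} is a potential $v(t)^2\varphi(x)$ with $v\in C_c^\infty(0,\infty)$ and $\varphi\in C^\infty(\T^d)$.
In this subsection, $P$ is a finite-rank spectral projection of $L$ and $\Omega\subset\Z^d\setminus\{0\}$ is finite.
A \emph{corrector} is a real trigonometric polynomial with no frequency in $\Omega$.

\begin{lemma}
\label{lem:pulse}
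Let $\alpha_0\in C^\infty(\T^d)$, and let $\phi=v^2\varphi$ be a pulse supported in $(t_0,t_1)$.
There are correctors $\beta_n\to0$ in $C^1$ and inputs $u_n\in\cU_0$ supported in $(t_0,t_1)$ such that $\phi_n\coloneqq u_n(\alpha_0+\beta_n)$ satisfies
\[
\sup_{t\ge t_1}e^{\gamma t}\|\cV_1\phi_n(t)\|\to0,\qquad P\cV_2(\phi_n)\to P\cV_1\phi\quad\text{in }\cX.
\]
\end{lemma}

\begin{proof}
The response $\cV_1\phi$ is continuous in $\varphi\in C^1$ and ignores additive constants.
Approximating $(C_0-8\sigma_r\varphi)^{1/2}$ for large $C_0$ and using a diagonal argument, we may assume that $\varphi=-\rho^2/(8\sigma_r)$ for a real trigonometric polynomial $\rho$.
Set
\[
\omega\coloneqq n^{5/4},\qquad f\coloneqq\prod_{\lambda\in\Lambda_\delta}\frac{\partial_t+\lambda}{\omega}\,(v\cos\omega t),\qquad \beta\coloneqq\rho\cos(2\pi nx_1)-c_n,
\]
where the constant $c_n=O(n^{-2})$ ensures $\int\beta\bar\mu_r\,dx=0$.
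Take $u_n\coloneqq n^{9/8}f\in\cU_0$ and $\beta_n\coloneqq n^{-9/8}\beta$.
For large $n$, $\beta_n$ is a corrector with $\|\beta_n\|_{C^1}=O(n^{-1/8})$, and $\phi_n=f\chi$ with $\chi\coloneqq n^{9/8}\alpha_0+\beta$.

Fix $e\in E_\lambda$ for any eigenvalue $\lambda$.
The estimates below are uniform in $t\in[0,t_1]$ and $\kappa\in\sigma(A)$.
Define
\[
h_t(\kappa)\coloneqq\int_0^te^{-\kappa(t-s)}f(s)\,ds,\qquad g_t(\kappa)\coloneqq\int_0^te^{\lambda s}f(s)h_s(\kappa)\,ds,\qquad I_t\coloneqq\int_0^te^{\lambda s}f(s)^2\,ds.
\]
Note that $I_t\to\frac12\int_0^te^{\lambda s}v^2\,ds$.
Since $f=O(1)$ and its primitive is $O(1/\omega)$, we have $|h_t|\le C(\omega+\langle\kappa\rangle)^{-1}$.
Substituting $f=\partial_th+\kappa h$ gives $g_t=\frac12e^{\lambda t}h_t^2+(\kappa-\frac\lambda2)\int_0^te^{\lambda s}h_s^2\,ds$.
For $\kappa\ge\omega$, two integrations by parts give $\kappa h_t=f-f'/\kappa+O(\omega^2/\kappa^2)$, while $\int_0^te^{\lambda s}ff'\,ds=O(1)$.
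Therefore
\begin{equation}
\label{eq:g}
|g_t|\le\frac{C\langle\kappa\rangle}{(\omega+\langle\kappa\rangle)^2},\qquad |I_t-\kappa g_t|\le\frac C{\langle\kappa\rangle}+\frac{C\omega^{3/2}}{\langle\kappa\rangle^{3/2}},
\end{equation}
where for $\kappa<\omega$ the second bound follows from the first.

Let $p\coloneqq J(\bar\mu_r\beta)/\sigma_r$ and $R\coloneqq\cI(W\ast p)$.
The formula for $L$ gives
\[
B\chi=n^{9/8}B\alpha_0+Lp+R,\qquad B\alpha_0\in H^1_\circ.
\]
Integration by parts in $x_1$ yields $\|p\|_{-j}\le Cn^{-j}$ for $j=0,1,2$.
As $|\widehat W_{ij}(k)|\le C|k|^{-2}$, convolution with $W$ maps $H^{-1}_\circ$ to $H^1_\circ$, so $\|R\|_{-1}\le C/n$.
By~\eqref{eq:calculus}, the linear response $y\coloneqq\cV_1\phi_n=h_t(-L)B\chi$ satisfies $\|y\|\le C$ and $\|y\|_{-1}\le Cn^{-1/8}$.
After the support of $v$, it evolves freely in the range of $\Pi^\perp$, and smoothing gives the first claim.

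For the second claim, we have
\[
\langle e,\cN(y,\phi_n)\rangle=O(\|y\|\|y\|_{-1})-f\int y_r\nabla e_r\cdot\nabla\chi\,dx.
\]
The first term tends to zero.
The integral of the second against $e^{\lambda s}\,ds$ over $[0,t]$ is $-\int Z_r\nabla e_r\cdot\nabla\chi\,dx$, where $Z\coloneqq g_t(-L)B\chi$.
Applying~\eqref{eq:calculus} and~\eqref{eq:g} to the three terms of $B\chi$ gives
\begin{align*}
\|Z\|_{-2}&\le C\big(n^{9/8}\omega^{-2}+\|p\|_{-2}+\omega^{-1}\|R\|_{-1}\big)\le Cn^{-11/8},\\
\|Z+I_tp\|_1&\le C\big(n^{9/8}\omega^{-1}+\|p\|_{-1}+\omega^{3/2}\|p\|_{-2}+\|R\|_{-1}\big)\le Cn^{-1/8}.
\end{align*}
Since $\nabla e_r\cdot\nabla\alpha_0\in H^2$, the part $n^{9/8}\alpha_0$ of $\chi$ contributes $O(n^{-1/4})$.
For the part $\beta$, an integration by parts, with $e_r\in C^2$ and $\beta$ bounded, allows us to replace $Z$ by $-I_tp$ with error $O(n^{-1/8})$.
What remains is
\[
\frac{I_t}{2\sigma_r}\int\bar\mu_r\nabla e_r\cdot\nabla(\beta^2)\,dx=\frac{I_t}{2\sigma_r}\int(\cI e)_r\,\beta^2\,dx.
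\]
As $\beta^2\rightharpoonup\rho^2/2=-4\sigma_r\varphi$ in $L^2$, we conclude that
\begin{equation}
\label{eq:primitive}
\int_0^te^{\lambda s}\langle e,\cN(y,\phi_n)-B\phi\rangle\,ds\to0\quad\text{uniformly on }[0,t_1].
\end{equation}
For any forcing $F$, the function $e^{\lambda t}\langle e,\cK F(t)\rangle$ equals $\int_0^te^{\lambda s}\langle e,F\rangle\,ds$ if $\lambda>\gamma$ and $-\int_t^\infty e^{\lambda s}\langle e,F\rangle\,ds$ if $\lambda\le\delta$.
Thus~\eqref{eq:primitive}, applied to finitely many $e$, shows that the contribution of $[0,t_1]$ to $P\cV_2(\phi_n)-P\cV_1\phi$ tends to zero in $\cX$.
So does the contribution of later times, by the first claim.
\end{proof}

\begin{proposition}
\label{prop:emulate}
Let $\Theta:\cX\to Y$ be $C^1$ with $\Theta(\nu)=\Theta(P\nu)$, and assume that $\phi\mapsto\Theta(\cV_1\phi)$ has a regular zero in $\mathcal D$.
For every $\alpha_0\in C^\infty(\T^d)$, there are correctors $\beta$, arbitrarily small in $C^1$, such that $u\mapsto\Theta(\cV_2(u(\alpha_0+\beta)))$ has a regular zero in $\cU_0$.
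\end{proposition}

\begin{proof}
Let $\phi^1,\dots,\phi^M$ be pulses supported in successive disjoint time intervals, and let $\eps>0$.
We claim that there are $u^1,\dots,u^M\in\cU_0$, supported in the same intervals, and a corrector $\beta$ with $\|\beta\|_{C^1}\le\eps$, such that $\alpha\coloneqq\alpha_0+\beta$ satisfies
\begin{equation}
\label{eq:synthesis}
\Big\|P\cV_2\Big(\sum_jc_ju^j\alpha\Big)-P\cV_1\sum_jc_j^2\phi^j\Big\|_\cX\le\eps|c|^2,\qquad c\in\R^M.
\end{equation}
By induction on $M$, choose $\alpha'$ and $u^2,\dots,u^M$ for the later pulses, with error $\eps/2$.
Apply Lemma~\ref{lem:pulse} to $\alpha'$ and $\phi^1$, and take $u^1=u_n$ and $\alpha=\alpha'+\beta_n$.
The terms of the quadratic expression~\eqref{eq:synthesis} without $c_1$ change by $o(1)|c|^2$, because $\beta_n\to0$ in $C^1$.
The term in $c_1^2$ tends to zero by the lemma.
The forcing in the mixed terms vanishes before $t_1$, and afterwards contains the factor $\cV_1\phi_n$, so these terms also tend to zero.
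This proves the claim.

Now let $D\coloneqq\dim Y$, and let $s\mapsto\Theta(\cV_1(\phi_0+\sum_{l=1}^Ds_l\phi_l))$ have a regular zero at $s=0$, with all $\phi_l$ supported in $(0,T)$.
Divide $(0,T)$ into cells of length $h$.
In the cell starting at $\tau$, place $2D+1$ disjoint pulses with $\int v^2=h$ and shapes $\phi_0(\tau)$ and $\pm\phi_l(\tau)$, $l\ge1$.
For $|s|\le1/2$, give the weight $c_j(s)\coloneqq\sqrt{1+s_l}$ to the pulses of shape $+\phi_l(\tau)$, and the weight $1$ to the others.
As $h\to0$, the time primitive of $\sum_jc_j(s)^2\phi^j$ converges in $C([0,T];C^1)$ to that of $\phi_0+\sum_ls_l\phi_l$.
Since $PL$ is bounded, an integration by parts shows that their images under $P\cV_1$ converge in $\cX$.
These images are affine in $s$, so the convergence is $C^1$ in $s$.
Fix $h$ small, and then $\eps$ small in~\eqref{eq:synthesis}.
The error there is quadratic in $c$, hence also $C^1$-small in $s$, and the regular zero persists.
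The derivative in $c$ is onto at that zero, which proves the result.
\end{proof}

\subsection{Multi-species stabilization via a single input}

We can now remove the requirement $m\ge m_{r,\delta}$, for any $N$, any $d$, and any stationary state.
The gauge $[\,\cdot\,]$ in the proof is modeled on the one in~\cite{CRX}.

\begin{theorem}
\label{thm:one}
(i) If $\delta<\delta_r^\star$, there is an open dense set $\mathcal G_{r,\delta}\subset X_r$ such that every single shape $\alpha\in\mathcal G_{r,\delta}\cap C^1$ is $(\delta,1/2)$-stabilizing, by a continuous sampled feedback.
The set $\mathcal G_{r,\delta}\cap C^1$ is open and dense in $C^1$, and the shapes in a residual subset of $C^1$ serve for all $\delta<\delta_r^\star$ at once.

(ii) A tuple $\alpha\in C^1(\T^d)^m$ is $(\delta,\theta)$-stabilizing for some $\theta>1/2$ if and only if it satisfies the Hautus condition, and then $\theta=1$ is possible.

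Hence, for $\delta<\delta_r^\star$, the best exponent with $m$ inputs is $1$ if $m\ge m_{r,\delta}$, and $1/2$ if $1\le m<m_{r,\delta}$.
\end{theorem}

\begin{proof}
We begin with (ii).
A linear functional on $Y$ has the form $\sum_{\lambda\in\Lambda_\delta}\langle e^{(\lambda)},\cdot\rangle$ with $e^{(\lambda)}\in E_\lambda$.
By linear independence of exponentials, it annihilates $\int e^{-tL}\Pi B(u\varphi)\,dt$ for all $u\in C_c^\infty(0,\infty)$ if and only if
\begin{equation}
\label{eq:annihilator}
\langle e^{(\lambda)},B\varphi\rangle=0\qquad\text{for all }\lambda\in\Lambda_\delta.
\end{equation}
Under the Hautus condition, $DG(0,0)$ therefore maps a finite-dimensional space of controls onto $Y$.
The implicit function theorem solves~\eqref{eq:steer} with $u=O(\|\nu_0\|)$, giving $\theta=1$.
If the condition fails for $e\in E_\lambda$, take $\nu_0=\eps\cI e$, which is a bounded function.
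Any trajectory satisfying~\eqref{eq:def} obeys
\[
\eps\|e\|_X^2=-\int_0^\infty e^{\lambda t}\langle e,\cN(\nu,\phi)\rangle\,dt\le C\eps^{2\theta},
\]
so $\theta\le1/2$.

For (i), set $\Theta(\nu)\coloneqq-\Pi\nu(0)$ and $q_\alpha(u)\coloneqq\Theta(\cV_2(u\alpha))$.
The operator $B:X_r\to H^{-1}_\circ$ is bounded, and $|\langle e,\cN(\nu,\phi)\rangle|\le C\|\nu\|(\|\nu\|+\|\phi\|_{X_r})$ for each eigenfunction $e$.
Thus the quadratic map $q_\alpha$ is defined for all $\alpha\in X_r$ and, on each finite-dimensional space of inputs, depends continuously on $\alpha$.
Let $\mathcal G_{r,\delta}$ be the open set of $\alpha$ for which $q_\alpha$ has a regular zero in $\cU_0$.
If~\eqref{eq:annihilator} holds for all smooth $\varphi$, then $e^{(\lambda)}_r=0$, and $e^{(\lambda)}=0$ because $\delta<\delta_r^\star$.
So the linear map $\Theta\circ\cV_1:\mathcal D\to Y$ is onto, and Prop.~\ref{prop:emulate} gives density in $C^1$, hence in $X_r$.

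Fix $\alpha\in\mathcal G_{r,\delta}\cap C^1$ and an affine family $u_s\in\cU_0$, supported in $(0,T_0)$, such that $s\mapsto q_\alpha(u_s)$ has a zero with invertible derivative at $s=0$.
Since $DG(0,0)(y,u_s\alpha)=0$, the map
\[
\Psi(\eta,x,y,s)\coloneqq x+\eta^{-2}G(\eta y,\eta u_s\alpha),\qquad x\in Y,\quad y\in H^0_\circ,
\]
extends smoothly to $\eta=0$, with $\Psi(0,0,0,s)=q_\alpha(u_s)$.
Hence $\Psi=0$ has a bounded smooth solution $s(\eta,x,y)$ for $|\eta|,\|x\|,\|y\|\le\eps_0$, with some $\eps_0\in(0,1)$.
For small $\nu_0\ne0$, set
\[
[\nu_0]\coloneqq\|\Pi\nu_0\|^{1/2}+\|\Pi^\perp\nu_0\|,\qquad \eta\coloneqq[\nu_0]/\eps_0,\qquad x\coloneqq\eta^{-2}\Pi\nu_0,\qquad y\coloneqq\eta^{-1}\Pi^\perp\nu_0,
\]
and define $U(\nu_0)\coloneqq\eta u_{s(\eta,x,y)}$ and $U(0)\coloneqq0$.
This map is continuous and $O([\nu_0])$, and $\phi=U(\nu_0)\alpha$ solves~\eqref{eq:steer}.
The resulting trajectory satisfies $\|\nu(t)\|\le Ce^{-\gamma t}[\nu_0]$.
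For $t\ge T_0$ it lies in $\cM$, so $[\nu(t)]\le C_1e^{-\gamma t}[\nu_0]$.
Choose $\gamma'\in(\delta,\gamma)$ and $T\ge T_0$ with $C_1e^{-\gamma T}\le e^{-\gamma'T}$.
The sampled feedback of period $T$ gives $[\nu(jT)]\le e^{-\gamma'jT}[\nu_0]$, and~\eqref{eq:def} follows with rate $\gamma'$ and $\theta=1/2$.
Baire's theorem along a sequence $\delta\uparrow\delta_r^\star$ gives the residual set.
\end{proof}

\subsection{Two-species rate criterion}

We turn to rates beyond the linear limit.
For the rest of this section, assume $N=2$, $r=1$, $V_1=V_2=0$, and $\bar\mu=(1,1)$.
At frequency $k\ne0$, the operator $-L$ acts as the Hermitian matrix $4\pi^2|k|^2(\operatorname{diag}(\sigma_1,\sigma_2)+\widehat W(k))$.
Set
\[
S\coloneqq\{k\ne0:\widehat W_{21}(k)\ne0\},\qquad a_k\coloneqq4\pi^2|k|^2\big(\sigma_2+\widehat W_{22}(k)\big).
\]
Note that $S=-S$, and assume $S\ne\emptyset$.
For $k\in S$, the matrix has two distinct eigenvalues, and both components of each eigenvector are nonzero.
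For $k\notin S$ it is diagonal, and $(0,\zeta_k)$ has eigenvalue $a_k$.

Let $\Gamma\subset\Z^d$ be the group generated by $S$.
The \emph{word length} $\ell(k)$ is the least number of elements of $S$ with sum $k$, and $\ell(k)\coloneqq\infty$ for $k\notin\Gamma$.
Then $\delta_1^\star=\min\{a_k:k\notin S\cup\{0\}\}$, and we define
\[
\delta^\sharp\coloneqq\min\{a_k:k\notin\Gamma\},\qquad \ell_\delta\coloneqq\max\big(\{1\}\cup\{\ell(k):k\ne0,\ a_k\le\delta\}\big).
\]
Thus $\ell_\delta=1$ exactly when $\delta<\delta_1^\star$, and $\ell_\delta<\infty$ exactly when $\delta<\delta^\sharp$.

We first bound the effect of any control on a mode in terms of its word length.
Let $P_S$ and $F_j$ be the Fourier projections onto $S$ and $\{\ell\ge j\}$, and let $R\nu\coloneqq(0,F_2\nu_2)$.

\begin{lemma}
\label{lem:graded}
There is a smooth map $\cZ$, defined near $0\in P_S\cX$, such that $R\nu=\cZ(P_S\nu)$ for every small solution $\nu\in\cX$ of~\eqref{eq:nu} with $\nu(0)\in Y$, whatever the control.
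Moreover, $\|F_j\cZ(p)\|_\cX\le C_j\|p\|_\cX^j$ for all $j\ge2$.
\end{lemma}

\begin{proof}
The projection $R$ commutes with $L$ and annihilates the control terms.
The equation for species $2$ involves only $p\coloneqq P_S\nu$ and $z\coloneqq R\nu$.
As in Prop.~\ref{prop:LP}, we get $z=\cK R\cN(p+z,0)$, and the implicit function theorem defines $z=\cZ(p)$.
Put $\tilde\nu\coloneqq p+\cZ(p)$, so that $\|\tilde\nu\|_\cX\le C\|p\|_\cX$ and $F_j\tilde\nu=F_j\cZ(p)$ for $j\ge2$.
In the bilinear term $\cN(\tilde\nu,0)$, split the first factor according to $\ell=1,\dots,j-2$ and $\ell\ge j-1$.
Subadditivity of $\ell$ gives
\[
\|F_j\tilde\nu\|_\cX\le C\sum_{i=1}^{j-1}\|F_i\tilde\nu\|_\cX\|F_{j-i}\tilde\nu\|_\cX,\qquad j\ge2,
\]
and the bound follows by induction.
\end{proof}

For the converse we use power series expansions.
A \emph{family} is a polynomial $\phi_\eps=\sum_{j\ge1}\eps^j\phi_j$, where each $\phi_j\in\mathcal D$ has finitely many spatial frequencies.
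Let $\nu_\eps$ be the corresponding solution with $\nu_\eps(0)=0$; its Taylor coefficients in $\eps$ are trigonometric polynomials in $x$.
A family supported in $(0,T)$ \emph{produces $v$ at order $n$} if
\[
\nu_\eps(T)=\eps^ne^{TL}v+O(\eps^{n+1}).
\]
This does not depend on $T$.
Let $\cR_n$ be the set of trigonometric polynomials produced at order $n$.
The Kalman condition at each frequency shows that $\cR_1$ consists of those in $H^0_\circ$ whose second component has frequencies in $S$.
Replacing $\eps$ by $\eps^n$ gives $\cR_1\subset\cR_n$.

The state $\Phi(y,\phi)$ reached at time $T$ from $y$ is smooth in $(y,\phi)$, so $\Phi(y,0)=e^{TL}y+O(\|y\|^2)$ and
\begin{equation}
\label{eq:concat}
\Phi(y,\phi)=\Phi(y,0)+\Phi(0,\phi)+\partial_y\partial_\phi\Phi(0,0)(y,\phi)+O\big(\|y\|\|\phi\|_{\mathcal C}(\|y\|+\|\phi\|_{\mathcal C})\big).
\end{equation}
Hence, if two families with successive disjoint time supports produce $v$ and $v'$ at order $n$, their sum produces $v+v'$.
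Delaying a family by $\tau$ changes $v$ into $e^{-\tau L}v$, translating it in space translates $v$, and replacing $\eps$ by $s\eps$ changes $v$ into $s^nv$.
The next lemma shows that no sign obstruction occurs at any order.
It combines the use of delays in~\cite{CeC}, of symmetries in~\cite{Su}, and of nonreal eigenvalues in~\cite{Br}.

\begin{lemma}
\label{lem:space}
(i) The set $\cR_n$ is a vector space invariant under $e^{tL}$, $t\in\R$, and its complexification $\cR_n^{\mathbb C}$ is invariant under the projection onto each frequency.

(ii) For all $q\in S$, $\kappa\in\R$, and $n\ge1$, some family produces $0$ at order $n$ and has a linear response $y\coloneqq\partial_\eps\nu_\eps|_{\eps=0}$ with nonzero moment $\int e^{\kappa t}\widehat y_2(t,q)\,dt$.
\end{lemma}

\begin{proof}
(i) Let a family supported in $(0,T)$ produce $v\ne0$.
Choose $\xi\in\R^d$ with $1,\xi_1,\dots,\xi_d$ rationally independent, and set $Mv\coloneqq e^{-TL}v(\cdot+\xi)$.
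Let $h(X)=\sum_ih_iX^i$ be a polynomial with $h_i\ge0$.
Add copies of the family, the $i$-th being delayed by $iT$, translated by $i\xi$, and evaluated at $h_i^{1/n}\eps$.
The sum produces $h(M)v$.

On the finite-dimensional space determined by the frequencies of $v$, the operator $M$ is diagonalizable with eigenvalues $e^{T\lambda+2\pi\mathrm{i}k\cdot\xi}$, $k\ne0$.
Their arguments are irrational multiples of $2\pi$, so $-1$ is a nonnegative combination of the positive powers of each of them.
Multiplying the resulting polynomials gives $h$ with nonnegative coefficients, $h_0=1$, and $h(M)=0$ on this space.
Modulo $h$, every real polynomial is congruent to one with nonnegative coefficients, so $\R[M]v\subset\cR_n$.
Each eigenvalue of $M$ determines $(k,\lambda)$.
Therefore $e^{tL}$ is a real polynomial in $M$ on this space, and the frequency projections are complex polynomials in $M$.
Finally, if $v'\in\cR_n$, then $e^{TL}v'\in\cR_n$, so $v'$ is produced by a family starting after $T$, and $v+v'\in\cR_n$.

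(ii) For $n=1$, take $y_2=b(t)\cos(2\pi q\cdot x)$ with a nonzero $b\ge0$ in $C_c^\infty(0,\infty)$.
As $q\in S$, the second linearized equation determines a compactly supported $y_1$ with frequencies $\pm q$, and the first then determines the control.
For $n\ge2$, the family obtained for $n-1$ produces some $v$ at order $n$.
If $v\ne0$, apply the construction in (i) with the annihilating polynomial $h$, of degree $D\ge1$.
The new family produces $0$ at order $n$, and the moment is multiplied by
\[
\mathsf m(h)\coloneqq\sum_ih_i^{1/n}z^i,\qquad z\coloneqq e^{\kappa T+2\pi\mathrm{i}q\cdot\xi}.
\]
If $\mathsf m(h)=0$, use $(1+X^D)h$ instead.
Its multiplier is $z^D\big((h_0+h_D)^{1/n}-h_0^{1/n}-h_D^{1/n}\big)$, which is nonzero because $n\ge2$.
\end{proof}

By (i), every element of $\cR_n$ can be produced after any prescribed time.
Also, every family can be \emph{closed} at any order $n$: appending families that cancel the leading term, one order at a time, gives a family that produces $0$ at order $n$.

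Next we move from one frequency to another.
Set $w_k\coloneqq\widehat W_{22}(k)$ for $k\notin S\cup\{0\}$ and $w_k\coloneqq0$ otherwise.
A step from $p$ to $k=p+q$, with $q\in S$, is \emph{admissible} if $p\cdot q\ne0$ and $k\cdot q\ne0$.
Define
\begin{equation}
\label{eq:c}
c(p,q)\coloneqq(k\cdot q)\big(2\sigma_2\,p\cdot q+|k|^2w_k-|p|^2w_p\big)+|q|^2(k\cdot p)w_p.
\end{equation}
We call the system \emph{nonresonant} if $c(p,q)\ne0$ for every admissible step with $k\in\Gamma\setminus S$.
For given kernels, this excludes at most countably many values of $\sigma_2$, and none if $w\equiv0$.

\begin{lemma}
\label{lem:step}
Let $q\in S$ and $k=p+q\notin S\cup\{0\}$.
If $(0,\zeta_p)\in\cR_n^{\mathbb C}$ and $c(p,q)\ne0$, then $(0,\zeta_k)\in\cR_{n+1}^{\mathbb C}$.
\end{lemma}

\begin{proof}
Let $c_\varpi$ denote~\eqref{eq:c} with $w_p$ replaced by $\varpi$.
We choose an eigenvector $v\in\cR_n^{\mathbb C}$ of $-L$ of frequency $p$, with $v_2=\zeta_p$, whose eigenvalue $\lambda=4\pi^2|p|^2(\sigma_2+\varpi)$ satisfies $c_\varpi\ne0$.
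If $p\notin S$, take $v=(0,\zeta_p)$.
If $p\in S$, both eigenvectors lie in $\cR_1^{\mathbb C}$, and one of them works because $c_\varpi$ is affine in $\varpi$ and nonzero at $\varpi=0$.
In both cases $(W\ast v)_2=\varpi\zeta_p$.

Let $\phi_\eps$ be given by Lemma~\ref{lem:space}(ii) at order $n+1$, with $\kappa\coloneqq a_k-\lambda$, and delay it so that $\operatorname{Re}v$ and $\operatorname{Im}v$ can be produced before it starts.
Produce $\operatorname{Re}v$ at order $n$, and close this family at order $n+1$ after the support of $\phi_\eps$.
Now insert $\phi_\eps$ in the gap.
By~\eqref{eq:concat}, this changes the state at each later time $t$ by $\eps^{n+1}e^{tL}\mathcal B(\operatorname{Re}v)+O(\eps^{n+2})$, where the linear map $\mathcal B$ comes from the mixed derivative of $\Phi$.
The same holds for $\operatorname{Im}v$, so $\mathcal Bv\in\cR_{n+1}^{\mathbb C}$.

Let $y$ be the linear response to $\phi_\eps$.
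By Duhamel's formula, $\mathcal Bv=\int e^{-tL}F\,dt$, where
$F_2=e^{-\lambda t}\nabla\cdot\big(v_2\nabla(W\ast y)_2+y_2\nabla(W\ast v)_2\big)$.
Let $b(t)$ and $\psi(t)$ be the $q$-th Fourier coefficients of $y_2$ and $(W\ast y)_2$.
They have compact support and satisfy $b'=-4\pi^2|q|^2(\sigma_2b+\psi)$.
Since $k\notin S$, eliminating $\psi$ and integrating by parts gives
\[
\widehat{(\mathcal Bv)_2}(k)=-4\pi^2\int e^{\kappa t}\big((k\cdot q)\psi+(k\cdot p)\varpi b\big)\,dt=-\frac{4\pi^2c_\varpi}{|q|^2}\int e^{\kappa t}b\,dt\ne0.
\]
Project $\mathcal Bv$ onto the frequency $k$, and remove its first component using $(\zeta_k,0)\in\cR_1^{\mathbb C}$.
\end{proof}

We call $S$ \emph{connected} if it is not the union of two nonempty, mutually orthogonal sets.
This always holds for $d=1$.
The same condition appears in the saturation criterion of Duca and Nersesyan~\cite{DN}.

\begin{theorem}
\label{thm:rate}
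Consider two unconfined species at the uniform state, with species $1$ actuated.

(i) If some tuple is $(\delta,\theta)$-stabilizing, then $\delta<\delta^\sharp$ and $\theta\le1/\ell_\delta$.

(ii) Assume that $S$ is connected and the system is nonresonant.
For every $\delta<\delta^\sharp$, a finite tuple of trigonometric polynomials is $(\delta,\theta)$-stabilizing for some $\theta>0$, by a possibly discontinuous sampled feedback.
If $d=1$, this holds with the optimal exponent $\theta=1/\ell_\delta$.
\end{theorem}

\begin{proof}
(i) Let $k\notin S\cup\{0\}$ with $a_k\le\delta$, and take $\nu_0=\eps(0,\cos(2\pi k\cdot x))\in Y$.
By~\eqref{eq:def} and Lemma~\ref{lem:graded}, $\eps\le C_j\eps^{j\theta}$ for every integer $2\le j\le\ell(k)$.
Hence $\ell(k)\le1/\theta$.

(ii) We first join each $k\in\Gamma\setminus\{0\}$ to $S$ by admissible steps; note that such steps are reversible.
Write $k$ as a sum of elements of $S$.
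One summand $q_1$ satisfies $k\cdot q_1>0$.
By connectedness, there is a list $q_1,\dots,q_M\in S$ containing all summands, in which each $q_j$ with $j\ge2$ is nonorthogonal to an earlier element.
Set $p_1\coloneqq q_1$.
We construct $p_j\coloneqq p_{j-1}+n_jq_j$ so that $p_j\cdot q_l\ne0$ whenever $q_l$ is nonorthogonal to one of $q_1,\dots,q_j$.
To do so, change the sign of $q_j$ if needed to get $p_{j-1}\cdot q_j>0$, and choose the integer $n_j\ge1$ outside a finite set.
For a large integer $a$, the polygonal paths
\[
q_1,\ ap_1,\ \dots,\ ap_M\qquad\text{and}\qquad k,\ k+ap_1,\ \dots,\ k+ap_M
\]
consist of admissible steps, the $j$-th segment using the step $q_j$.
Since $|ap_M\cdot q_l|\ge a$ for all $l$, adding the summands of $k$ joins $ap_M$ to $k+ap_M$ admissibly.
This gives a path from $q_1$ to $k$.

Start the path at its last visit to $S$.
Lemma~\ref{lem:step} gives $(0,\zeta_k)\in\cR_n^{\mathbb C}$, where $n$ is the number of its points.
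For $d=1$, the partial sums of a shortest representation of $k$ are nonzero and thus form an admissible path, so we can take $n=\ell(k)$.

As $\delta<\delta^\sharp$, the space $Y$ therefore has a basis $v_l\in\cR_{n_l}$.
Let $n\coloneqq\max_ln_l$, which equals $\ell_\delta$ if $d=1$.
Choose families producing $v_l$ and $-v_l$, with supports in disjoint subintervals of some $(0,T)$.
For $x=\sum_lx_lv_l$, let $\phi(x)$ be the sum over $l$ of the family for $\operatorname{sign}(x_l)v_l$, evaluated at $\eps=|x_l|^{1/n_l}$.
This control is continuous in $x$, has size $O(\|x\|^{1/n})$, and uses a fixed finite set of trigonometric shapes.
Repeated use of~\eqref{eq:concat} gives
\[
\nu(T)=e^{TL}(\nu_0+x)+O\big((\|\nu_0\|+\|x\|)^{1+1/n}\big).
\]
The condition $\nu(T)\in\cM$ thus reads $x=-\Pi\nu_0+O((\|\nu_0\|+\|x\|)^{1+1/n})$, with a remainder continuous in $x$.
Brouwer's theorem gives a solution with $\|x\|\le C\|\nu_0\|$.
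Switching the control off after $T$ yields~\eqref{eq:def} with $\theta=1/n$.
The sampled feedback equal to $0$ on $\cM$ and to this control elsewhere satisfies the same bound.
\end{proof}

Connectedness cannot be dropped.
Take $d=2$, $W_{22}=0$, and $S=\{(\pm1,0),(0,\pm1)\}$, so that $\delta^\sharp=+\infty$.
The potential $\psi\coloneqq W_{21}\ast\nu_1$ is a function of $x_1$ plus a function of $x_2$.
Hence the difference $f$ between $\mu_2$ and the product of its marginals solves $\partial_tf=\sigma_2\Delta f+\nabla\cdot(f\nabla\psi)$.
Let $\delta\ge8\pi^2\sigma_2$ and $\nu_2(0)=f(0)=\eps\cos2\pi(x_1+x_2)$.
For $\gamma$ close to $\delta$, the argument of Prop.~\ref{prop:LP} applied to $\sigma_2\Delta$ gives $\|f\|_\cX\le C\|\nu\|_\cX\|f\|_\cX$, which rules out~\eqref{eq:def}.

\subsection{Exceeding the linear limit via a single input}

The two constructions can be combined on the circle when the cross-interaction is a trigonometric polynomial.

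\begin{theorem}
\label{thm:both}
In the setting of Theorem~\ref{thm:rate}, assume that $d=1$, $S$ is finite, and the system is nonresonant.
For every $\delta<\delta^\sharp$, a single trigonometric polynomial is $(\delta,1/(2\ell_\delta))$-stabilizing.
\end{theorem}

\begin{proof}
Let $n\coloneqq\ell_\delta$ and write $Y=Y_1\oplus\dots\oplus Y_n$.
Here $Y_1\coloneqq Y\cap\cR_1$, and for $j\ge2$ the space $Y_j$ is spanned by the real and imaginary parts of $(0,\zeta_k)$ with $a_k\le\delta$ and $\ell(k)=j$.
We have shown that $Y_j\subset\cR_j$.
Let $\Pi=\sum_j\Pi_j$ be the corresponding decomposition.
Set $\Theta_1(\nu)\coloneqq-\Pi_1\nu(0)$, and for $j\ge2$ let $\Theta_j(\nu)$ be the Taylor term of degree $j$ of $-\Pi_j\cZ(P_S\nu)(0)$.
Lemma~\ref{lem:graded} gives
\begin{equation}
\label{eq:Theta}
\Pi_jG(0,\phi)=\Theta_j(\nu)+O(\|P_S\nu\|_\cX^{j+1}),\qquad \nu=\cV(0,\phi).
\end{equation}
As $S$ is finite, $\Theta\coloneqq\sum_j\Theta_j$ satisfies $\Theta=\Theta\circ P$ for some finite-rank spectral projection $P$.

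We claim that $\Theta\circ\cV_1$ has a regular zero.
Let a family $\phi_\eps$, supported in $(0,T)$, produce $v$ at order $j\le n$, and write $g\coloneqq G(0,\phi_\eps)=O(\eps)$.
The trajectory $\cV(0,\phi_\eps)$ starts at $-g$.
By~\eqref{eq:concat}, its value at $T$ is $e^{TL}(\eps^jv-g)+O(\eps^{j+1}+\eps\|g\|)$.
This value lies in $\cM$, so $g=\eps^j\Pi v+O(\eps^{j+1})$.
Comparison with~\eqref{eq:Theta} shows that the coefficient $\phi_1$ of $\eps$ satisfies
\begin{equation}
\label{eq:triangular}
\Theta_i(\cV_1\phi_1)=0\quad(i<j),\qquad \Theta_j(\cV_1\phi_1)=\Pi_jv.
\end{equation}
Choose a basis $v_l\in Y_{j_l}$ of $Y$.
For each $l$, produce $v_l$ at order $j_l$ and close the family at order $n$, and place these blocks one after another.
In the piece that produces $v_l$, replace $\eps$ by $s_l\eps$.
The total coefficient $\phi_1(s)$ is affine in $s$.
At $s=(1,\dots,1)$, the total family produces $0$ at order $n$, so $\Theta(\cV_1\phi_1(s))=0$.
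If only $s_l$ varies, it produces $(s_l^{j_l}-1)v_l$ at order $j_l$.
By~\eqref{eq:triangular}, the Jacobian is triangular with diagonal entries $j_l$, which proves the claim.

Apply Prop.~\ref{prop:emulate} with $\alpha_0=0$ and $\Omega=S$.
It gives a trigonometric polynomial $\alpha$ with no frequency in $S$ and an affine family $u_s\in\cU_0$ such that $s\mapsto\Theta(\cV_2(u_s\alpha))$ has a zero with invertible derivative at $s=0$.
Since $P_S\cV_1(u_s\alpha)=0$ and $\cV_1(u_s\alpha)(0)=0$, equation~\eqref{eq:Theta} yields
\[
\Pi_jG(0,\eta u_s\alpha)=\eta^{2j}\Theta_j(\cV_2(u_s\alpha))+O(\eta^{2j+1}).
\]
Consequently,
\[
\Psi(\eta,y,s)\coloneqq\sum_{j=1}^n\eta^{-2j}\Pi_j\big(\eta^{2n}y+G(\eta^{2n}y,\eta u_s\alpha)\big)
\]
extends smoothly to $\eta=0$, with $\Psi(0,0,s)=\Theta(\cV_2(u_s\alpha))$.
The implicit function theorem solves $\Psi=0$ for $|\eta|,\|y\|\le\eps_0$.
Taking $\eta^{2n}=\|\nu_0\|/\eps_0$ and $y=\eta^{-2n}\nu_0$ solves~\eqref{eq:steer} with a control of size $O(\|\nu_0\|^{1/(2n)})$.
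\end{proof}

\section{Examples}
\label{sec:examples}

In both examples, $d=1$, $\sigma_i=1$, $V_i=0$, and the target is $\bar\mu=(1,1)$.
For the two models as considered in~\cite[Sec.~IV]{KMP}, the linear limit at this state is $\delta_1^\star=16\pi^2$.
Every eigenvalue is at least double, so the linear theory needs at least two inputs.

\subsection{Two communities of noisy Kuramoto oscillators}

Let $W_{ij}(x)=-K_{ij}\cos(2\pi x)$ with $K_{12}=K_{21}\ne0$.
We also allow an additional term $-K\cos(4\pi x)$ in $W_{22}$; the model of~\cite{KMP} has $K=0$.
For $K>2$, we have $\delta_1^\star=8\pi^2(2-K)<0$, so the linearization cannot be stabilized through species $1$ at any rate.

\begin{corollary}
\label{cor:kuramoto}
Let $K=0$ or $K>2$.
For every $\delta>0$, one input acting on species $1$ is $(\delta,1/(2\ell_\delta))$-stabilizing for a suitable shape, and the best exponent over all finite tuples is $1/\ell_\delta$.
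Here $\ell_\delta=\max\{1,\lfloor\sqrt\delta/(2\pi)\rfloor\}$ if $K=0$, and $\ell_\delta=\max\{2,\lfloor\sqrt\delta/(2\pi)\rfloor\}$ if $K>2$.
\end{corollary}

\begin{proof}
We have $S=\{\pm1\}$, $\Gamma=\Z$, and $\ell(k)=|k|$.
Moreover, $a_{\pm2}=8\pi^2(2-K)$ and $a_k=4\pi^2k^2$ for $|k|\ge3$, which gives $\ell_\delta$.
By symmetry it suffices to check nonresonance for $q=1$.
As $w_{\pm2}=-K/2$ and all other $w_k$ vanish, $c(p,1)/(p+1)$ equals $2-2K$, $4+K$, and $-6-2K$ for $p=1,2,-3$, and $2p$ for the other relevant $p$.
None of these is zero, so Theorems~\ref{thm:rate} and~\ref{thm:both} apply.
\end{proof}

The value $K=1$ shows that the formula for the exponent needs nonresonance.
For a small trajectory starting in $Y$, the Fourier equations and Lemma~\ref{lem:graded} show that $z\coloneqq\widehat\nu_2(2)-\widehat\nu_2(1)^2$ satisfies $z'=-8\pi^2z+O(e^{-\gamma t}\|\nu\|_\cX^4)$.
The relation $z=0$ is part of the Ott--Antonsen ansatz~\cite{OA}.
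Taking $\nu_0=\eps(0,\cos4\pi x)$ forces $\theta\le1/4$ for $8\pi^2\le\delta<36\pi^2$, although $\ell_\delta=2$.

\subsection{A two-species cell-sorting model}

Let $W_{11}=W_{22}=0$, and let $W_{12}=W_{21}$ be a nonzero multiple of a heat regularization of the indicator of $\{|x|\le1/4\}$.

\begin{corollary}
For every $\delta>0$, finitely many inputs acting on species $1$ stabilize the uniform state at a rate greater than $\delta$.
The best exponent is $1$ for $\delta<16\pi^2$ and $1/2$ for all $\delta\ge16\pi^2$.
\end{corollary}

\begin{proof}
For $k\ne0$, $\widehat W_{21}(k)$ is a nonzero multiple of $\sin(\pi k/2)$, so $S$ is the set of odd integers.
Thus $\Gamma=\Z$, and $\ell(k)=2$ for even $k\ne0$.
Since $a_k=4\pi^2k^2$ and $w\equiv0$, Theorem~\ref{thm:rate} gives the result.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The Hautus condition governs stabilization through one species exactly for exponents above $1/2$.
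At exponent $1/2$, one generic input achieves every rate below the linear limit, at any stationary state.
For two unconfined species at the uniform state, with connected support and no resonance, the limit on the rate is set by the group generated by the Fourier support of the cross-interaction.
We have not determined this limit for nonuniform states or more than two species, nor the optimal exponent beyond the linear limit when $d\ge2$.
It also remains open whether the feedback in Theorem~\ref{thm:rate} can be made continuous.

\end{document}
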